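# HALF A LOGARITHM PER CLUSTER: THE MEMORY COST OF ONLINE VARIANCE REDUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The COVER method removes the between-cluster variance of a labelled data stream by storing one $M$-dimensional gradient for each of $N$ clusters. We ask how much memory this task requires. For Gaussian clusters and $T$ samples, we show that coming within a factor $1+\eta$ of the in-cluster error takes $\Theta(N\log(1+1/\eta)+M\log T)$ bits. For small $\eta$ we also find the exact leading constant: the clusters cost $\frac12\log_2(1/\eta)$ bits each, in any dimension. The lower bound covers every streaming algorithm. The matching method stores no gradient table, and its mean-square deviation (MSD) guarantee holds for general smooth strongly convex risks.

*Index Terms*— Online learning, Clustered data, Variance reduction, Memory lower bounds, Fisher information.

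## 1. INTRODUCTION AND RELATED WORKS

Consider the problem

$$w^\star=\arg\min_{w\in\mathbb R^M}J(w),\qquad J(w)=\sum_{n=1}^Np_nJ_n(w),\qquad J_n(w)=\mathbb E\,Q(w;x^{(n)}),\tag{1}$$

where each sample arrives from cluster $n$ with known probability $p_n$ and carries its label. The gradient noise has an in-cluster variance $\sigma_{\rm in}^2$ and a between-cluster variance $\sigma_{\rm bet}^2$. Stochastic gradient descent (SGD) pays for both. COVER [1] is designed to pay only for the first, and so to reach the level

$$\frac\mu2\,{\rm Tr}(H^{-1}\bar R_s).\tag{2}$$

Here $\mu$ is the step-size, $H$ is the Hessian at $w^\star$, and $\bar R_s$ is the average in-cluster covariance. The price is a table of $NM$ real numbers.

We ask how much of this table is needed. Let $B^\star$ be the least number of bits with which any algorithm comes within a factor $1+\eta$ of the in-cluster error after $T$ samples. For the Gaussian model of Section 2.1 we prove

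$$B^\star=\Theta\big(N\log(1+1/\eta)+M\log T\big)\tag{3}$$

and, when $\eta\le1/2$,

$$B^\star=\frac N2\log\frac1\eta+O\Big(N\sqrt{\log(1/\eta)}+M\log T\Big).\tag{4}$$

All constants are absolute, and $\log$ has base two. The term $M\log T$ is the cost of the iterate itself. Beyond that cost, each further bit per cluster divides the excess error by four, to leading order in the exponent.

**Contribution.** First, we construct a weighting rule that reads only the labels and cancels the between-cluster noise exactly. Second, we show that it attains $1+\eta$ times (2), with no dependence on $\sigma^2_{\rm bet}$ at first order in $\mu$. Third, we prove the matching lower bound, which is the main result. Its proof shows that at every time scale up to $1/\eta$ visits per cluster, an algorithm must hold either new digits of the cluster means or new digits of the cluster counts. The two kinds of digits add up across scales within one entropy budget.

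**Related Works in the Literature.** SAGA [2], S-MISO [3], S-SAGA [4] and Discover [5] keep a table indexed by components or clusters. The savings in [4] use the structure of linear models, and those of $k$-SVRG [6] use the freedom to choose which component to query. Reweighting by known cluster probabilities is classical post-stratification [7], whose direct one-pass implementation keeps a sum for each cluster. Weights computed from arrival histories are used in federated learning [8], and feedback that balances counts is used in thinning [9]. Our rule builds on these ideas.

Raz and Zhan [10] and Dinur [11] prove time–space lower bounds for Boolean functions of randomly sampled, noiseless coordinates. Wu, Wang and Deng [12] determine the memory-limited risk of unclustered Gaussian mean estimation up to constant factors. These results do not determine the price of a factor $1+\eta$.

The closest technique is the analysis of the coin problem by Braverman, Garg and Woodruff [13], who obtain logarithmic memory bounds by adding up information about inputs of different ages. We borrow this accounting for the counts. It cannot suffice alone, because an algorithm that stores the cluster means need not count at all. We also use conditional scores [14], the van Trees argument [15], and auxiliary variables that make two inputs independent [16]. Lemma 5 is in the spirit of the bound for correlation estimation in [17].

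## 2. PROBLEM FORMULATION

**Assumption 1** (LABELLED STREAM). *The pairs $(n_i,x_i)$ are i.i.d. and observed. The probabilities $p_n=\mathbb P(n_i=n)$ are known, $p_{\min}=\min_np_n>0$, and $N\ge2$.* ■

**Assumption 2** (RISK FUNCTIONS). *The gradient $\nabla Q(\cdot;x)$ is $\delta$-Lipschitz. The risk $J$ is $\nu$-strongly convex and has a Lipschitz Hessian. The covariances $R_s^{(n)}={\rm Cov}\,\nabla Q(w^\star;x^{(n)})$ are finite.* ■

We write $H=\nabla^2J(w^\star)$ and $\bar R_s=\sum_np_nR_s^{(n)}$.

### 2.1. The Memory Model

A $B$-bit algorithm updates a state $S_i=F_i(S_{i-1},n_i,x_i,\omega)\in\{0,1\}^B$ and outputs a function $\widehat w$ of $(S_T,\omega)$. The maps $F_i$ are arbitrary measurable functions, and $\omega$ is an independent random seed that costs no memory.

Since MSD can be lowered by slowing adaptation, we compare general algorithms at a fixed sample size, on the following instance of (1).

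**Assumption 3** (GAUSSIAN CLUSTERS). *Let $Q(w;x)=\frac12\|w-x\|^2$, $p_n=1/N$, and $x_i=\theta_{n_i}+\xi_i$. The means $\theta_n\sim\mathcal N(0,\kappa I_M)$ are drawn once, the noises are $\xi_i\sim\mathcal N(0,I_M)$, and all means, noises and labels are independent. Moreover,*

$$\kappa\ge1,\qquad0<\eta\le\kappa/2,\qquad T\ge\Lambda^{C_0},\qquad\Lambda\triangleq N\kappa(1+1/\eta),$$

*where $C_0$ is a sufficiently large absolute constant.* ■

Here $w^\star=\frac1N\sum_n\theta_n$, $\sigma_{\rm in}^2=M$, and $\mathbb E\sigma_{\rm bet}^2=\kappa M(1-1/N)$. We define $B^\star$ as the least $B$ for which some algorithm achieves

$$\mathbb E\|\widehat w-w^\star\|^2\le(1+\eta)\,\sigma_{\rm in}^2/T.\tag{5}$$

The expectation includes the means. SGD with step-size $1/i$ has $\eta=\kappa(1-1/N)$, so the range $\eta\le\kappa/2$ extends to within a factor two of SGD.

## 3. VARIANCE REDUCTION WITHOUT A TABLE

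The method works in cycles. In each cycle, the samples of cluster $n$ receive total weight exactly $p_n$. Each cluster processes its samples in batches of total weight $L$. A cluster that is ahead of schedule uses $L+1$ samples for its next batch, and one that is behind uses $L-1$. This takes $O(L)$ states per cluster and raises the variance by a fraction $O(L^{-2})$, which explains the constant $1/2$ in (4).

We state the rule for $m\le N$ clusters with probabilities $\pi_n\ge p_{\min}$. For integers $L\ge2$ and $\tau$, put

$$\bar r=5m+8\ln\tau,\qquad\Delta=L(\bar r+3)/p_{\min},\qquad\Omega=\tau+\Delta .$$

We require $\tau\ge4m\Delta L^2$. This holds for all $\tau\ge\tau_0$, for some integer $\tau_0\le(L/p_{\min})^{O(1)}$.

---

**Algorithm 1.** One cycle of the weighting rule

**Notation:** $b_n(t)$ is the number of batches completed by cluster $n$ after $t$ arrivals, and $r_n(t)=b_n(t)-\pi_nt/L$.

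**Stage 1.** At time $0$, and whenever it completes a batch, cluster $n$ opens a new batch. The size is $L+1$ if $r_n>0$ and $L-1$ otherwise. Each sample in the batch receives raw weight $L/\text{size}$. Stop at $t=\tau$, or as soon as $\sum_n|r_n(t)|>\bar r$ (*overflow*).

**Stage 2.** For $n=1,\dots,m$ in turn, wait for samples of cluster $n$. Give each the raw weight $\min\{1,\text{missing weight}\}$ until the cluster's total is $\pi_n\Omega$. All other samples receive weight zero.

**Output:** the weight $a_i$ of a sample is its raw weight divided by $\Omega$.

---

**Lemma 1** (OVERFLOW). *Overflow has probability at most $1/\tau$.*

*Proof.* Let Stage 1 run without stopping, and fix $t\le\tau$. Let $k_n(u,t]$ count the arrivals of cluster $n$ in $(u,t]$, and set

$$U_n^+=\max_{0\le u\le t}\Big\{\frac{k_n(u,t]}{L+1}-\frac{\pi_n(t-u)}L\Big\},\qquad U_n^-=\max_{0\le u\le t}\Big\{\frac{\pi_n(t-u)}L-\frac{k_n(u,t]}{L-1}\Big\}.$$

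Let $u\le t$ be the last opening time with $r_n(u)\le0$. All batches opened later have size $L+1$, so $b_n(t)-b_n(u)\le k_n(u,t]/(L+1)+1$. If instead $u$ is the last opening time with $r_n(u)\ge0$, then $b_n(t)-b_n(u)\ge k_n(u,t]/(L-1)-2$. Time $0$ qualifies in both cases. Hence

$$|r_n(t)|\le2+U_n^++U_n^-.$$

Each $U_n^\pm$ is the maximum of a random walk run backwards from $t$. The exponential of that walk is a supermartingale, because $e^{1/(L+1)}\le1+1/L$ and $e^{-1/(L-1)}\le1-1/L$. Thus $\mathbb P(U_n^\pm>x)\le e^{-x}$ and $\mathbb Ee^{U_n^\pm/2}\le2$.

The indicators $\mathbb 1\{n_i=n\}$ are negatively associated [18]. In particular, $\mathbb E\prod f_n\le\prod\mathbb Ef_n$ for nonnegative functions of disjoint sets of these indicators that are all nondecreasing or all nonincreasing. Together with Cauchy–Schwarz, this gives $\mathbb E\exp\big(\frac14\sum_n(U_n^++U_n^-)\big)\le2^m$. Therefore

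$$\mathbb P\Big(\sum_n|r_n(t)|>\bar r\Big)\le2^me^{-3m/4}\tau^{-2}\le\tau^{-2}.$$

A union bound over $t$ completes the proof. ■

**Lemma 2** (WEIGHT PROPERTIES). *Under Assumption 1, let $\eta>0$ and $\Lambda_0=(1+1/\eta)/p_{\min}$. There is a rule that reads only labels, uses*

$$\frac N2\log(1+1/\eta)+O\Big(\frac N{1+\eta}+\log\Lambda_0\Big)\tag{6}$$

*bits, and assigns weights $a_i\ge0$ on arrival during a cycle of random length $\ell$. With $\bar\ell=\mathbb E\ell$, it satisfies for every $n$*

$$\sum_{i\le\ell:\,n_i=n}a_i=p_n\ \text{ a.s.},\qquad\mathbb E\sum_{i\le\ell:\,n_i=n}a_i^2\le\frac{(1+\eta)p_n}{\bar\ell},\qquad\mathbb E\ell^4\le\Lambda_0^{O(1)}.\tag{7}$$

*Proof.* We first analyze Algorithm 1, writing $\gamma=(L-1)^{-2}$.

*Memory.* Throughout Stage 1, $\sum_n|r_n|\le\bar r+2$. The integers $\lceil r_n\rceil$ therefore take $O(\bar r)$ bits in unary, and together with $t$ they determine all $b_n$. The size of an open batch and the position within it have $2L$ possibilities. Stage 2 adds a cluster index and one counter. The total is $m\log L+O(m+\log\tau)$ bits.

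*Length.* If Stage 1 ends at time $t$, the raw weight of cluster $n$ is within $L(\bar r+3)\le\pi_n\Delta$ of $\pi_nt$. It is thus at most $\pi_n\Omega$, and Stage 2 reaches its target exactly. The expected length of Stage 2 is at most $3m\Delta$ without overflow and at most $3m\tau$ with overflow. By Lemma 1,

$$\mathbb E\ell\le\tau+3m\Delta+3m\le(1+\gamma)\tau.\tag{8}$$

*Squares.* A raw weight $a$ satisfies $a^2\le2a-(1-\gamma)$ in Stage 1 and $a^2\le2a$ in Stage 2. By Wald's identity and Lemma 1, Stage 1 contains on average at least $\pi_n(\tau-1)$ samples of cluster $n$. Hence

$$\mathbb E\sum_{n_i=n}a_i^2\le\frac{\pi_n\,[\,2\Omega-(1-\gamma)(\tau-1)\,]}{\Omega^2}\le\frac{(1+2\gamma)\pi_n}\tau.\tag{9}$$

*Parameters.* If $\eta<23$, take $m=N$, $\pi=p$, $L=1+\lceil\sqrt{5/\eta}\,\rceil$ and $\tau=\tau_0$. Then $(1+\gamma)(1+2\gamma)\le1+5\gamma\le1+\eta$, and $L\le3\sqrt{1+1/\eta}$.

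If $\eta\ge23$, split the clusters into $G=\min\{N,\lfloor(1+\eta)/12\rfloor\}$ groups of size at most $\lceil N/G\rceil$. Treat the groups in turn, reusing the memory. For a group of probability $P$, ignore all other arrivals and run Algorithm 1 with $L=2$, $\pi_n=p_n/P$ and $\tau=\lceil P\tau_1\rceil$, where $\tau_1=\tau_0/p_{\min}$. Multiply its weights by $P$. By (8) and (9), $\bar\ell\le4G\tau_1$ and $\mathbb E\sum_{n_i=n}a_i^2\le3p_n/\tau_1$. Since $12G\le1+\eta$, the second relation in (7) follows.

In both cases the memory obeys (6). A cycle consists of at most $\Lambda_0^{O(1)}$ geometric waiting times with success probability at least $p_{\min}$, which bounds $\mathbb E\ell^4$. ■

## 4. STEADY-STATE PERFORMANCE

During cycle $c$ the learner holds its iterate fixed and accumulates one vector:

$$G_c(w)=\sum_{i\in\text{cycle }c}a_i\nabla Q(w;x_i),\qquad w_c=w_{c-1}-\mu\bar\ell\,G_c(w_{c-1}).\tag{10}$$

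The long-run step per incoming sample is $\mu$, counting samples of weight zero. The comparison with (2) is therefore made at the same rate of adaptation.

**Theorem 1** (MSD). *Under Assumptions 1–2, for fixed $\eta>0$ and $\mu\to0$,*

$$\limsup_{c\to\infty}\mathbb E\|w_c-w^\star\|^2\le(1+\eta)\frac\mu2{\rm Tr}(H^{-1}\bar R_s)+o(\mu).$$

*Proof.* The maps $G_c$ are i.i.d. and $\delta$-Lipschitz. By (7), the mean of $G_c(w)$ given the labels is exactly $\nabla J(w)$. Consequently,

$$R_G\triangleq{\rm Cov}\,G_c(w^\star)=\sum_n\mathbb E\Big[\sum_{n_i=n}a_i^2\Big]R_s^{(n)}\preceq\frac{1+\eta}{\bar\ell}\bar R_s.$$

The rest is the usual linearization [19]. Put $s=\mu\bar\ell$, $z_0=0$ and $z_c=(I-sH)z_{c-1}-sG_c(w^\star)$. Then $\mathbb E\|z_c\|^2$ increases to $\frac s2{\rm Tr}(H^{-1}R_G)+O(s^2)$.

The function $f(z)=\nabla J(w^\star+z)-Hz$ is Lipschitz and is $O(\|z\|^2)$. Split $G_c(w^\star)$ into its centered truncation at level $s^{-1/8}$ and a remainder. This splits $z_c=z_c'+z_c''$, with $\|z_c'\|_{L^4}^2=O(s^{3/4})$ and $\|z_c''\|_{L^2}=o(\sqrt s)$. Hence $\|f(z_c)\|_{L^2}=o(\sqrt s)$, uniformly in $c$.

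The difference $d_c=w_c-w^\star-z_c$ satisfies

$$d_c=d_{c-1}-s\big[G_c(w_{c-1})-G_c(w^\star+z_{c-1})\big]-sf(z_{c-1})-s\chi_c,$$

where $\chi_c=G_c(w^\star+z_{c-1})-G_c(w^\star)-\nabla J(w^\star+z_{c-1})$. This term is centered given the past, and $\|\chi_c\|_{L^2}=O(\sqrt s)$. For $s\le\nu/\delta^2$, expanding the square gives

$$\|d_c\|_{L^2}^2\le(1-s\nu)\|d_{c-1}\|_{L^2}^2+o(s^{3/2})\|d_{c-1}\|_{L^2}+O(s^3).$$

It follows that $\limsup_c\mathbb E\|d_c\|^2=o(s)$. ■

We next count every bit, including those of the estimate.

**Theorem 2** (SUFFICIENT MEMORY). *Under Assumption 3,*

$$B^\star\le\frac N2\log(1+1/\eta)+O\Big(\frac N{1+\eta}+M\log T\Big).$$

*Proof.* Here and below, let $\epsilon=\min\{\eta,1\}/100$. Apply Lemma 2 with $\eta/2$, run $c=\lfloor(1-\epsilon)T/\bar\ell\rfloor$ cycles, and form $c^{-1}\sum_ia_ix_i$. By (7), its error is exactly $c^{-1}\sum_ia_i\xi_i$. The mean-square error per coordinate is at most $(1+\eta/2)/(c\bar\ell)\le(1+3\eta/4)/T$.

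If the cycles are unfinished at time $T$, output zero. This event is independent of the means. By Markov's inequality for the fourth central moment of the total length, its probability is at most $\Lambda^{O(1)}/T^2$.

Clip each coordinate of $x_i$ to $[-T,T]$, and round each product with $a_i$ to a multiple of $T^{-2}$. The running sum and the cycle counter then take $O(M\log T)$ bits. Since $(|x|-T)_+\le x^2/(4T)$ and $c^{-1}\sum_ia_i=1$, these changes contribute $O(\kappa/T)$ per coordinate in $L^2$.

The root-mean-square error per coordinate is thus at most $\sqrt{(1+3\eta/4)/T}+\Lambda^{O(1)}/T$. For large $C_0$, this is at most $\sqrt{(1+\eta)/T}$. ■

## 5. MEMORY LOWER BOUND

Fix a $B$-bit algorithm satisfying (5) under Assumption 3. Some coordinate has mean-square error at most $(1+\eta)/T$. Absorb the other coordinates of the means and noises into the seed, and fix a seed value that preserves this bound. We may therefore assume that $M=1$ and that the algorithm is deterministic. Write $\theta=(\theta_1,\dots,\theta_N)$.

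Let the samples arrive at the times of an independent Poisson process of rate $N$, so that each cluster arrives at rate one. Let $Y_t$ consist of the algorithm's state and the number of samples processed by time $t$, both frozen after sample $T$. It takes at most $e^h$ values, where

$$h\triangleq B\ln2+\ln(T+1).$$

For a window $\mathcal I=(u,v]$, the state $Y_v$ is a function of $Y_u$ and the data in the window. Define

$$Z_{\mathcal I}=\sum_{i\text{ arriving in }\mathcal I}\xi_i,\qquad\mathcal L(\mathcal I)=\mathbb E\,{\rm Var}(Z_{\mathcal I}\mid\theta,Y_u,Y_v).$$

The variable $Z_{\mathcal I}$ is the score for a common shift of all the means, and $\mathbb EZ_{\mathcal I}^2=N|\mathcal I|$. Thus $\mathcal L(\mathcal I)$ is the Fisher information lost in the window. We write $\mathsf H$, $\mathsf h$ and $\mathsf I$ for entropy, differential entropy and mutual information, in nats.

**Lemma 3** (TOTAL LOSS). *Let $U=\lceil(1+\epsilon)T/N\rceil$. Any finite family of disjoint windows in $(0,U]$ satisfies*

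$$\sum_{\mathcal I}\mathcal L(\mathcal I)\le NU\Big(1-\frac{1-4\epsilon}{1+\eta}\Big)\le2\eta NU.$$

*Proof.* Replace $\widehat w$ by zero if fewer than $T$ samples have arrived by time $U$. This has probability at most $e^{-\epsilon^2T/4}$. Now $\widehat w$ is a function of $Y_U$, with mean-square error at most $(1+\eta+\epsilon)/T$.

Let $Z=Z_{(0,U]}$ and $g(\theta)=\mathbb E[\widehat w-w^\star\mid\theta]$. Since $\widehat w$ takes finitely many values, we may differentiate under the expectation:

$$\sum_n\partial_ng=\mathbb E[(\widehat w-w^\star)Z\mid\theta]-1.$$

With $\widehat Z=\mathbb E[Z\mid\theta,Y_U]$, Gaussian integration by parts gives

$$\mathbb E\Big[(\widehat w-w^\star)\Big(\widehat Z-\frac1\kappa\sum_n\theta_n\Big)\Big]=1.$$

Since $\mathbb E[\widehat Z\mid\theta]=0$, Cauchy–Schwarz and the lower bound on $T$ yield

$$\mathbb E\widehat Z^2\ge\frac T{1+\eta+\epsilon}-\frac N\kappa\ge\frac{(1-2\epsilon)T}{1+\eta}\ge\frac{1-4\epsilon}{1+\eta}NU.$$

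Extend the family to a partition of $(0,U]$. Given $\theta$, the windows are independent, and prescribing the states at all endpoints imposes a separate condition on each window. The conditional variances therefore add. Dropping the intermediate states from the conditioning gives

$$\sum_{\mathcal I}\mathcal L(\mathcal I)\le\mathbb E\,{\rm Var}(Z\mid\theta,Y_U)=NU-\mathbb E\widehat Z^2.\qquad■$$

### 5.1. The Cost of One Time Scale

Let $\mathcal F_t$ be generated by $\theta$ and the data up to time $t$, with $\mathcal F_t=\mathcal F_0$ for $t<0$. Let $W_\lambda$ be $\theta$ plus independent $\mathcal N(0,I/\lambda)$ noise. For $\lambda\ge\rho\ge2$, define

$$\Phi_\lambda(t)=\mathsf H(Y_t\mid\mathcal F_{t-\lambda})-\mathsf H(Y_t\mid\mathcal F_{t-\lambda/\rho}),\qquad\Psi_\lambda(t)=\mathsf I(Y_t;W_{\rho\lambda})-\mathsf I(Y_t;W_\lambda).$$

The first quantity measures what the state holds about data of age between $\lambda/\rho$ and $\lambda$. The second measures what it holds about the means between two resolutions. Both are nonnegative, and both telescope along $\lambda=\rho,\rho^2,\dots,\rho^d$:

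$$\sum_{j=1}^d\big[\Phi_{\rho^j}(t)+\Psi_{\rho^j}(t)\big]\le\mathsf H(Y_t\mid\theta)+\mathsf I(Y_t;\theta)=\mathsf H(Y_t)\le h.\tag{11}$$

**Lemma 4** (COUNTS OR MEANS). *Every window $\mathcal I=(u,v]$ of length $\lambda\ge\rho\ge2$ satisfies*

$$\Phi_\lambda(v)+\Psi_\lambda(u)\ge-\frac N2\ln\Big(\frac{2\mathcal L(\mathcal I)}N+\frac4\rho\Big)-6N.$$

*Proof.* Write $Y=Y_u$ and $Y'=Y_v$, and let $D$ be the data in the window. Split its count vector as $k=k^{e}+k^{l}$, where $k^l$ counts the arrivals in the last $\lambda/\rho$ time units.

*Step 1: an auxiliary statistic.* Set $K_n=\lambda(\lfloor k_n/\lambda\rfloor+2)$, so that $K_n-k_n\ge\lambda$ and $\mathbb EK_n\le3\lambda$. Let $X_n$ be the sum of the window's samples from cluster $n$, plus a fresh $\mathcal N((K_n-k_n)\theta_n,\,K_n-k_n)$ variable. Put $V=(K,X)$.

The likelihood of the window and the fresh variables depends on $\theta$ only through $\exp\sum_n(\theta_nX_n-K_n\theta_n^2/2)$. Hence $D$ is independent of $(\theta,Y)$ given $V$, and ${\rm Cov}(\theta\mid V)\preceq I/\lambda$.

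Given $(K,\theta)$, the $X_n$ are independent $\mathcal N(K_n\theta_n,K_n)$ variables. Also, a nonnegative integer variable with mean at most one has entropy at most $2\ln2$. By Jensen's inequality,

$$\mathsf I(V;D\mid\theta)\le\mathsf H(K)+\frac12\sum_n\mathbb E\ln\frac{K_n}{K_n-k_n}\le\frac52N\ln2\le2N,\tag{12}$$

$$\mathsf I(V;\theta\mid W_\lambda)\le\frac12\sum_n\mathbb E\ln(1+K_n/\lambda)\le N.\tag{13}$$

*Step 2: the loss controls a product of covariances.* Let $\mathcal G=\sigma(V,Y,Y')$, and let $C_\theta,C_k,C_e,C_l$ be the covariances of $\theta,k,k^e,k^l$ given $\mathcal G$. Since $Y'$ is a function of $(Y,D)$, the variables $\theta$ and $D$ remain independent given $\mathcal G$, and $C_\theta={\rm Cov}(\theta\mid V,Y)$.

With $\widehat\theta=\mathbb E[\theta\mid\mathcal G]$, write

$$Z_{\mathcal I}=\Big(\sum_ix_i-k^{\mathsf T}\widehat\theta\Big)-k^{\mathsf T}(\theta-\widehat\theta).$$

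Take the variance given $(\theta,\mathcal G)$ and then average over $\theta$. The cross term is linear in $\theta-\widehat\theta$, so it vanishes. Therefore

$$\mathcal L(\mathcal I)\ge\mathbb E\,{\rm Var}(Z_{\mathcal I}\mid\theta,\mathcal G)\ge\mathbb E\,{\rm Tr}(C_kC_\theta).$$

Next, $\mathbb E[C_l\mid V,Y]\preceq{\rm Cov}(k^l\mid V)$ and $\mathbb E[C_\theta\mid V]\preceq I/\lambda$. These give $\mathbb E\,{\rm Tr}(C_lC_\theta)\le{\rm Tr}\,{\rm Cov}(k^l)/\lambda=N/\rho$.

Define $P_1=C_e+I/12$ and $P_2=C_\theta+I/(\rho\lambda)$. Using $C_e\preceq2C_k+2C_l$, $\mathbb E\,{\rm Tr}\,C_e\le N\lambda$ and $\lambda\ge\rho$, we obtain

$$\mathbb E\,{\rm Tr}(P_1P_2)\le2\mathcal L(\mathcal I)+\frac{2N}\rho+\frac N\rho+\frac N{12\lambda}+\frac N{12\rho\lambda}\le2\mathcal L(\mathcal I)+\frac{4N}\rho.\tag{14}$$

*Step 3: information about the counts.* Given $\mathcal F_u$, the law of $(D,Y')$ depends only on $(\theta,Y)$. Also, $k^e$ is independent of $(\theta,Y)$. Thus

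$$\Phi_\lambda(v)\ge\mathsf I(Y';k^e\mid\theta,Y)\ge\mathsf H(k^e)-\mathsf H(k^e\mid\mathcal G)-\mathsf I(V;k^e\mid\theta,Y,Y').$$

The last term is at most $\mathsf I(V;D\mid\theta,Y)=\mathsf I(V;D\mid\theta)\le2N$, by (12).

The coordinates of $k^e$ are independent Poisson variables with mean at least $\lambda/2$. A Poisson law of mean $a$ has no atom larger than $(2ea)^{-1/2}$, so $\mathsf H(k^e)\ge\frac N2\ln\lambda$. Adding uniform noise on the unit cube and applying the Gaussian maximum-entropy bound gives $\mathsf H(k^e\mid\mathcal G)\le\frac12\mathbb E\ln\det(2\pi eP_1)$. Hence

$$\Phi_\lambda(v)\ge\frac N2\ln\lambda-\frac12\mathbb E\ln\det P_1-4N.\tag{15}$$

*Step 4: information about the means.* Write $W'=W_{\rho\lambda}$, and realize $W=W_\lambda$ by adding independent noise to $W'$. Then

$$\Psi_\lambda(u)=\mathsf I(Y;W'\mid W)=\mathsf h(W'\mid W)-\mathsf h(W'\mid W,Y).$$

Given $W$, the coordinates of $W'$ are independent Gaussians. Since $\kappa\ge1$ and $\rho\ge2$, their variances are at least $1/(1+2\lambda)\ge1/(3\lambda)$.

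By (13), $\mathsf I(W';V\mid W,Y)\le\mathsf I(\theta;V\mid W)\le N$. Therefore

$$\mathsf h(W'\mid W,Y)\le\mathsf h(W'\mid V,Y)+N\le\frac12\mathbb E\ln\det(2\pi eP_2)+N,$$

and so

$$\Psi_\lambda(u)\ge-\frac N2\ln\lambda-\frac12\mathbb E\ln\det P_2-2N.\tag{16}$$

Finally, add (15) and (16). The terms in $\ln\lambda$ cancel. For positive definite matrices, $\det(P_1P_2)\le({\rm Tr}(P_1P_2)/N)^N$. Jensen's inequality and (14) complete the proof. ■

### 5.2. Short Windows

Lemma 4 is effective when $\eta$ is small. The next lemma covers the remaining range.

**Lemma 5** (SHORT WINDOWS). *Every window $\mathcal I$ of length $\lambda=1/20$ satisfies*

$$\Big(1-\frac{\mathcal L(\mathcal I)}{N\lambda}\Big)^{1/2}\le\frac1{\sqrt{0.93(1+\kappa)}}+\sqrt{\frac{240h}N}.$$

*Proof.* Keep the notation $Y,Y',D$, and let $q=\lambda/\ln(1+e^\lambda)<0.07$. We generate the window as follows, independently for each cluster.

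Draw $K_n\ge1$ with $\mathbb P(K_n=j)=e^{-\lambda}(\lambda/q)^j/j!$. These probabilities sum to one. Then draw $c_n\sim{\rm Bernoulli}(q_n)$ with $q_n=q^{K_n}$, so that $c_nK_n$ is Poisson with mean $\lambda$. Put $X_n=\theta_n+\zeta_n/\sqrt{K_n}$, where $\zeta_n$ is standard Gaussian. If $c_n=1$, generate $K_n$ samples with average $X_n$, using fresh Gaussian residuals and uniform arrival times.

This gives the correct law for $D$. With $V=(K,X)$, the pair $(c,D)$ is independent of $(\theta,Y)$ given $V$.

Set $A_n=\sqrt{K_n}(c_n-q_n)/(1-q_n)$. The difference $A^{\mathsf T}\zeta-Z_{\mathcal I}$ involves only those $\zeta_n$ with $c_n=0$, so it is centered given $(\theta,Y,D)$. Write $\zeta=\bar\zeta+y$ with $\bar\zeta=\mathbb E[\zeta\mid V]$, and let $\widehat A=\mathbb E[A\mid V,Y,Y']$. Since conditional expectation contracts $L^2$,

$$\sqrt{N\lambda-\mathcal L(\mathcal I)}=\big\|\mathbb E[A^{\mathsf T}\zeta\mid\theta,Y,Y']\big\|_{L^2}\le\|A^{\mathsf T}\bar\zeta\|_{L^2}+\|\widehat A^{\mathsf T}y\|_{L^2}.\tag{17}$$

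We have $\mathbb E[\bar\zeta_n^2\mid K]=1/(1+\kappa K_n)$ and $\mathbb E[K_nq_n]=\lambda$. Hence

$$\mathbb E(A^{\mathsf T}\bar\zeta)^2\le\frac{N\lambda}{0.93(1+\kappa)}.$$

For the other term we use the following consequence of Jensen's inequality, valid for any event $E$ of positive probability:

$$\mathbb E[f\mid E]\le\ln\mathbb Ee^f+\ln(1/\mathbb P(E)).\tag{18}$$

Condition on $(V,Y)$. The $A_n$ are then independent and centered, with variance at most one and $\mathbb Ee^{A_n^2}\le e$. It follows that $\mathbb Ee^{tA_n}\le e^{t^2}$: use $e^x\le x+e^{x^2}$ for $|t|\le1$, and $tA_n\le(t^2+A_n^2)/2$ otherwise. Applying (18) to each value of $Y'$, with $f=\widehat A^{\mathsf T}A/2$ and $\widehat A$ held at the corresponding value, gives

$$\|\widehat A\|^2\le4\ln\big(1/\mathbb P(Y'\mid V,Y)\big).$$

Thus $\Gamma_Y=\mathbb E[\widehat A\widehat A^{\mathsf T}\mid V,Y]$ satisfies ${\rm Tr}\,\Gamma_Y\le4h$. Also $\Gamma_Y\preceq{\rm Cov}(A\mid V,Y)\preceq I$.

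Given $V$, the vector $y$ is centered Gaussian with covariance at most $I$. For each fixed state $s$, this implies $\mathbb E[\exp(y^{\mathsf T}\Gamma_sy/4)\mid V]\le\exp({\rm Tr}\,\Gamma_s/2)\le e^{2h}$. Since $y$ and $Y'$ are independent given $(V,Y)$, applying (18) to the events $\{Y=s\}$ yields

$$\mathbb E(\widehat A^{\mathsf T}y)^2=\mathbb E\,y^{\mathsf T}\Gamma_Yy\le8h+4\mathsf H(Y\mid V)\le12h.$$

Substitute both bounds in (17) and divide by $\sqrt{N\lambda}$. ■

### 5.3. Summing over Scales

**Theorem 3** (NECESSARY MEMORY). *Under Assumption 3, every $B$-bit algorithm satisfying (5) obeys*

$$h\ge\frac N2\Big(\ln\frac1\eta-17\sqrt{\ln\frac1\eta}\Big)\qquad\text{if }\eta<1,\tag{19}$$

*where $h=B\ln2+\ln(T+1)$. For all admissible $\eta$, it also obeys*

$$h\ge\frac{2\cdot10^{-5}N}{1+\eta},\qquad B\ge\frac M4\log T.\tag{20}$$

*Proof.* Put $a=\sqrt{\ln(1/\eta)}$. We may assume $a\ge17$, since (19) is trivial otherwise. Choose $\rho=e^a$ and $d=\lfloor a\rfloor-1$. Each scale $\lambda=\rho^j$ with $1\le j\le d$ satisfies $\eta\lambda\le1/\rho$. Since $U\ge\eta^{-2}$, it also satisfies $\lambda\le\eta U$.

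Group the windows $(u,u+\lambda]$ by the value of $u$ modulo $\lambda$. Each group consists of disjoint windows, so Lemma 3 gives

$$\frac1{U-\lambda}\int_0^{U-\lambda}\mathcal L\big((u,u+\lambda]\big)\,du\le\frac{2\eta NU\lambda}{U-\lambda}\le\frac{4N}\rho.$$

Now integrate Lemma 4 over $u$. By convexity of $-\ln$ and nonnegativity of $\Phi_\lambda$ and $\Psi_\lambda$,

$$\frac1U\int_0^U\big[\Phi_\lambda(t)+\Psi_\lambda(t)\big]dt\ge(1-\eta)\Big(\frac N2\ln\frac\rho{12}-6N\Big)\ge(1-\eta)\frac N2(a-15).$$

Summing over the $d$ scales and using (11), we find

$$h\ge(1-\eta)\frac N2(a-2)(a-15)\ge\frac N2(a^2-17a),$$

where the last step uses $\eta a^2\le1$. This proves (19).

Next, partition $(0,U]$ into windows of length $1/20$. By Lemma 3, one of them has $1-\mathcal L(\mathcal I)/(N|\mathcal I|)\ge0.96/(1+\eta)$. Since $1+\eta\le\frac34(1+\kappa)$, Lemma 5 gives

$$\sqrt{\frac{240h}N}\ge\frac{\sqrt{0.96}-\sqrt{0.75/0.93}}{\sqrt{1+\eta}}\ge\frac{0.07}{\sqrt{1+\eta}}.$$

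This is the first bound in (20).

Finally, return to the original $M$-dimensional algorithm. Since $w^\star\sim\mathcal N(0,\kappa I_M/N)$, the Gaussian rate–distortion bound shows that any $B$-bit description has mean-square error at least $M(\kappa/N)2^{-2B/M}$. With (5) and $1+\eta\le2\kappa$, this gives $B\ge\frac M2\log\frac T{2N}\ge\frac M4\log T$. ■

Theorem 2 and (19) together prove (4). For (3), the last bound in (20) shows that $h=O(B)$. We then use (19) when $\eta$ is below a small absolute constant, and the first bound in (20) otherwise. Theorem 2 supplies the matching upper bound.

## 6. EXAMPLE AND LIMITATIONS

The data augmentation experiment in [1] has $N=1000$ and $M=784$, so its table holds 784,000 numbers. For an excess of one percent, Lemma 2 takes $L=24$. The batch positions and unary codes then use fewer than 14 bits per cluster, in addition to $O(\log\tau)$ shared bits and the accumulator in (10).

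This comparison concerns memory in the limit of small step-sizes. The cycle lengths in our proofs are polynomial in the parameters but far too long for that experiment, and we do not claim the stability range of COVER. The lower bounds are proved for Gaussian clusters with $\kappa\ge1$. Expression (4) identifies the leading term when $\eta\to0$ and $M\log T=o(N\log(1/\eta))$. Whether its remainder $N\sqrt{\log(1/\eta)}$ can be reduced to $O(N)$ is left open.
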